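\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib,fullpage,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Parameters:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Competition Complexity of Correlated Prophet Inequalities\\
without Contention Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ezra and Garbuz proved that, for $n$ arbitrarily correlated rewards,
$(1+o(1))(n+\log\log\frac1\eps)$ independent copies of the instance allow an online algorithm
to collect a $1-\eps$ fraction of the expected maximum of one copy. Their proof builds an online
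contention resolution scheme and establishes stochastic domination case by case. We give a proof
that needs neither step. It consists of one telescoping sum and one revenue--surplus inequality.
The algorithm is deterministic, handles all distributions directly, and uses two fewer copies.
We also show that contention resolution is not needed for stochastic domination: looking at one
uniformly random reward per copy is enough.
\end{abstract}

\section{Introduction}

A prophet inequality compares a decision-maker, who sees $n$ random rewards in turn and may keep
only the one currently on offer, with a prophet, who always takes the largest. When the rewards
are independent, the decision-maker can secure half of the prophet's expected value
\citep{KS77,KS78}, and one fixed threshold is enough to do so \citep{SC84}. When they are
arbitrarily correlated, the best possible fraction drops to $1/n$ \citep{HK83}.

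Competition complexity measures the same gap in a different unit. It counts the independent
copies of the instance that the decision-maker needs in order to earn a $1-\eps$ fraction of what
the prophet earns on one copy. The answer is $\Theta(\log\log\frac1\eps)$ for i.i.d.\ rewards
\citep{BCDV22}, and more generally for independent rewards \citep{BCDEFV24}.

\citet{EG24} settled the correlated case, with the copies arriving one after another. Their main
theorem (Theorem~3.1 there) states that $(1+o(1))(n+\log\log\frac1\eps)$ copies suffice, and they
show that this order of growth is optimal. Most of their proof concerns the upper tail of the
maximum. They reproduce this tail with an online contention resolution scheme (OCRS), which
tracks the conditional probability that the current reward is the largest of its copy. This paper
asks how much of that machinery the theorem requires.

\subsection{Our Contribution}

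We give a short, self-contained proof of the theorem of Ezra and Garbuz. The entire argument is
in Section~\ref{sec:main}, and it relies only on basic properties of quantiles.

\paragraph{Structural Contribution.}
The OCRS can be replaced by one fixed threshold applied to one fixed reward. The resulting
algorithm uses no randomness and no conditional distributions. All it needs to know is the
distribution of the maximum and the index of that reward. Its analysis has no cases, and point
masses and ties need no separate treatment.

\paragraph{Quantitative Contribution.}
Nothing is lost in the bound, even in its lower-order terms (see Table~\ref{table:results}).

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \citet{EG24} & Theorem~\ref{thm:main} of this paper\\
\hline
Number of copies & $n+r+3$ & $n+r+1$\\
\hline
Rule in the first $n+1$ copies & randomized OCRS & fixed threshold on one reward\\
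\hline
Analysis & four lemmas, three cases & one lemma, no cases\\
\hline
\end{tabular}
\caption{The two proofs, with $r=\lceil\log n+\log\log\frac1\eps\rceil$.}
\label{table:results}
\end{table}

\paragraph{Stochastic Domination.}
The original proof yields more than the theorem states: the selected value stochastically
dominates the maximum outside its lowest $\eps$-quantile. Section~\ref{sec:dom} obtains this as
well, again with $n+r+1$ copies and without an OCRS. Since the original theorem is phrased for a
specific algorithm, Appendix~\ref{app:original} also gives a brief analysis of that algorithm.
Neither supplement is used in Section~\ref{sec:main}.

\subsection{Our Techniques}

Let $\tau$ be the target, a $1-\eps$ fraction of the prophet's value. We first post $\tau$ as a
price for $n+1$ copies. A sale already meets the target, so it does not matter how often we stop
early. This is why no contention has to be resolved. It is enough that the expected surplus above
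$\tau$ in these $n+1$ copies, plus the value of a fallback strategy, is at least $\tau$.

To verify this, we split the distribution of the maximum at the quantile $p=\frac n{n+1}$. The
surplus of $n$ copies of the best single reward accounts for the part above $p$. The fallback uses
thresholds at the quantiles $p,p^2,p^4,\ldots$, and a telescoping sum shows that $p$ times its
value accounts for the part between $\eps$ and $p$. As $n=p(n+1)$, the two estimates carry the
same factor $p$, and adding them finishes the proof.

\paragraph{Origin of the Ingredients.}
The division into two phases and the repeated squaring of quantiles are due to \citet{EG24}.
Doubly exponential quantiles appear earlier in \citet{BCDEFV24}. The rule in our first phase is
the one that \citet[Algorithm~4 and Lemma~4.1]{EG24} use on its own for adversarial arrival
orders, where it takes $n/\eps$ copies. They analyze it, as we do, by bounding a maximum by a sum
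and applying the revenue--surplus decomposition \citep{SC84,KW12}. What is new here is that
$n+1$ copies of this rule suffice once it has a fallback, together with the telescoping estimate
(Lemma~\ref{lem:fallback}) that proves it. Every step is proved below.

\subsection{Further Related Work}

\paragraph{Competition Complexity.}
This measure has also been studied for random arrival orders \citep{EG24b}, for multiple
selections \citep{CPV26}, and for cost minimization \citep{AB26}. These works assume independent
values. We know of no proof of the correlated bound other than the original one.

\paragraph{Restricted Correlations.}
Ratios better than $1/n$ are available on a single copy under sparse linear correlations
\citep{ISW20}, a common additive term \citep{CFJ26}, or pairwise independence
\citep{CGLW21,GHKL24}. Remark~\ref{rem:alpha} applies our argument to the last of these.

\section{Model}

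\paragraph{Correlated Prophet Inequality.}
An instance is a known distribution $F$ of a vector
$v=(v_1,\ldots,v_n)\in\mathbb{R}_{\ge0}^n$, and we write $M=\max_i v_i$. The input consists of
$k$ independent draws from $F$, called rounds. The rounds arrive in order, and each reveals its
rewards one at a time. An online algorithm may select the reward just revealed, which ends the
process. We write $\ALG$ for the selected value, with $\ALG=0$ if there is none.

\begin{definition}[Competition Complexity]
An algorithm has $(1-\eps)$-competition complexity at most $k$ if, for every $F$, it achieves
$\E[\ALG]\ge(1-\eps)\E[M]$ whenever at least $k$ rounds are available.
\end{definition}

We take $\eps\in(0,1)$ and assume $\E[M]<\infty$. (Otherwise some $v_i$ has infinite mean, and
selecting it in the first round suffices.) We write $x^+=\max\{x,0\}$ and $\log=\log_2$.

\paragraph{Quantiles.}
For $u\in(0,1)$ let $Q(u)=\min\{x:\Pr[M\le x]\ge u\}$. The function $Q$ is nonnegative and
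nondecreasing, and
\begin{equation}\label{eq:quantile}
\Pr[M<Q(u)]\le u\le\Pr[M\le Q(u)].
\end{equation}
If $U$ is uniform on $(0,1)$, then $Q(U)$ is distributed as $M$. The average of $Q$ over
$(\eps,1)$ is at least its average over $(0,1)$, so
\begin{equation}\label{eq:mean}
\int_\eps^1Q(u)\,du\ge(1-\eps)\E[M].
\end{equation}

\section{Competition Complexity of the Correlated Case}\label{sec:main}

This section gives the algorithm and its complete analysis. Set
\[
p=\frac n{n+1},\qquad p_j=p^{2^j},\qquad
r=\left\lceil\log n+\log\log\tfrac1\eps\right\rceil,
\]
where $r$ is read as $0$ if it is negative. Since $(1+\frac1n)^n\ge2$, we have
$p_r\le2^{-2^r/n}\le\eps$.

\begin{algorithm}[H]
\caption{A Fixed Price with a Fallback}\label{alg:main}
\begin{algorithmic}[1]
\Require{the error $\eps$}
\State Let $\tau=(1-\eps)\E[M]$, and let $i^*$ be an index $i$ that maximizes $\E[(v_i-\tau)^+]$
\For{$t=1,\ldots,n+1$}\Comment{Phase 1}
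\State In round $t$, select reward $i^*$ and stop if its value is at least $\tau$
\EndFor
\For{$j=0,\ldots,r-1$}\Comment{Phase 2}
\State In round $n+2+j$, stop at the first reward of value at least $Q(p_j)$, if there is one
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The $(1-\eps)$-competition complexity of Algorithm~\ref{alg:main} is at most
\[
n+r+1=(1+o(1))\left(n+\log\log\tfrac1\eps\right).
\]
\end{theorem}

We first bound the value of the fallback.

\begin{lemma}\label{lem:fallback}
The expected value $W$ of Phase~2, run on its own, satisfies $pW\ge\int_{p_r}^{p}Q(u)\,du$.
\end{lemma}

\begin{proof}
Credit the algorithm only with the threshold of the round in which it stops. Let $W_j$ be the
expected credit when Phase~2 is started from iteration $j$, so that $W\ge W_0$ and $W_r=0$. By
\eqref{eq:quantile}, iteration $j$ selects nothing with probability at most $p_j$. Also
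$W_{j+1}\le Q(p_j)$, since the thresholds never increase. Hence
\[
W_j\ge(1-p_j)\,Q(p_j)+p_jW_{j+1}.
\]
Multiplying by $p_j$, and using $p_j^2=p_{j+1}$ and the monotonicity of $Q$, gives
\[
p_jW_j-p_{j+1}W_{j+1}\ge(p_j-p_{j+1})\,Q(p_j)\ge\int_{p_{j+1}}^{p_j}Q(u)\,du.
\]
Summing over $j=0,\ldots,r-1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\E[(v_{i^*}-\tau)^+]$. By the choice of $i^*$,
\begin{equation}\label{eq:surplus}
nS\ge\sum_{i=1}^n\E[(v_i-\tau)^+]\ge\E[(M-\tau)^+]\ge\int_p^1(Q(u)-\tau)\,du.
\end{equation}
Let $R$ be the probability that Phase~1 selects nothing. A value selected in Phase~1 equals $\tau$
plus its surplus over $\tau$. Each round of Phase~1 is reached with probability at least $R$,
independently of its own values, so it contributes an expected surplus of at least $RS$. Phase~2
contributes $RW$. Therefore
\[
\E[\ALG]\ge(1-R)\,\tau+R\,\bigl((n+1)S+W\bigr),
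\]
and it remains to check that $(n+1)S+W\ge\tau$. Indeed,
\[
p\,\bigl((n+1)S+W\bigr)=nS+pW\ge\int_{p_r}^1Q(u)\,du-(1-p)\,\tau\ge p\,\tau,
\]
where the first inequality adds \eqref{eq:surplus} to Lemma~\ref{lem:fallback}, and the second
follows from $p_r\le\eps$ and \eqref{eq:mean}.
\end{proof}

\begin{remark}\label{rem:alpha}
The number of rewards matters only through the factor $n$ in \eqref{eq:surplus}. Suppose that some
online rule earns $S\ge\alpha\,\E[(M-\tau)^+]$ on one copy of the rewards $(v_i-\tau)^+$. We may
assume that it never selects a zero. Use this rule in Phase~1 for $m>1/\alpha$ rounds, and take
$p=1/(\alpha m)$. Then $pmS\ge\E[(M-\tau)^+]$, and the same proof shows that
$m+\lceil\log\log_{\alpha m}\frac1\eps\rceil^+$ rounds suffice.

For example, on every pairwise independent instance some online rule earns at least $0.4$ times
the expected maximum \citep{CGLW21,GHKL24}, and the map $v_i\mapsto(v_i-\tau)^+$ preserves
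pairwise independence. With $m=4$ we get $4+\lceil\log\log_{1.6}\frac1\eps\rceil^+$ rounds. This
recovers the bound of \citet[Theorem~5.1]{EG24} for that case, which has
$\frac{5-\sqrt5}2\approx1.38$ in place of $1.6$.
\end{remark}

\section{Competition Complexity under Stochastic Domination}\label{sec:dom}

We now consider the stronger requirement that
\begin{equation}\label{eq:dom}
\Pr[\ALG<y]\le\max\{\Pr[M<y],\,\eps\}\qquad\text{for every }y.
\end{equation}
This implies stochastic domination up to the $\eps$-quantile in the sense of \citet{EG24}. It also
gives $\Pr[\ALG\ge y]\ge(1-\eps)\Pr[M\ge y]$, and so $\E[\ALG]\ge(1-\eps)\E[M]$ by integration.

Only Phase~1 has to change. Let $X=v_I$, where $I$ is an independent uniform index in
$\{1,\ldots,n\}$. Put $s=(1-p)/n$, and let $\sigma$ be the largest number with
$\Pr[X\ge\sigma]\ge s$, so that $\Pr[X>\sigma]\le s$. In each of the first $n+1$ rounds, draw a
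fresh $I$ and select $v_I$ if it exceeds $\sigma$. If $v_I=\sigma$, select it with the probability
that makes the round stop with probability exactly $s$.

\begin{theorem}\label{thm:dom}
With this first phase, Algorithm~\ref{alg:main} satisfies \eqref{eq:dom} using $n+r+1$ rounds.
\end{theorem}

\begin{proof}
The union bound gives $\Pr[X\ge y]\ge\Pr[M\ge y]/n$. Each round of Phase~1 is reached with
probability at least $1-ns=p$. So Phase~1 selects a value of at least $y$ with probability at
least
\begin{equation}\label{eq:top}
(n+1)\,p\cdot\min\{s,\Pr[X\ge y]\}\ge\min\{1-p,\Pr[M\ge y]\}.
\end{equation}
If $y>Q(p)$, then $\Pr[M\ge y]\le1-p$ by \eqref{eq:quantile}, and \eqref{eq:dom} follows.

For $y\le Q(p)$ we multiply failure probabilities, as \citet{EG24} do. Here
$\Pr[M\ge y]\ge1-p$, so $\Pr[X\ge y]\ge s$ and $\sigma\ge y$. Thus Phase~1 never selects a value
below $y$, and by \eqref{eq:top} it selects nothing with probability at most $p$. Let $j\le r$ be
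the number of thresholds in Phase~2 that are at least $y$. The event $\ALG<y$ requires that
Phase~1 and the next $j$ rounds all select nothing, so
\[
\Pr[\ALG<y]\le p\cdot p_0p_1\cdots p_{j-1}=p_j.
\]
If $j=r$, this is at most $\eps$. Otherwise $Q(p_j)<y$, and $p_j\le\Pr[M<y]$ by
\eqref{eq:quantile}.
\end{proof}

\appendix

\section{The Original Algorithm}\label{app:original}

For completeness, we verify \eqref{eq:dom} for Algorithm~3 of \citet{EG24}, under their standing
assumption that the maximum is attained by a unique reward. This appendix follows their outline,
with a telescoping product in place of their three lemmas on the first phase.

\paragraph{The Algorithm.}
Call $T$ a $u$-quantile if $\Pr[M<T]\le u\le\Pr[M\le T]$. Let $T_0$ be a $(1-\frac1n)$-quantile,
let $b=\Pr[M<T_0]\le p$, and for $j\ge1$ let $T_j$ be a $b^{2^j}$-quantile. Within a round, put
\[
\pi_i=\Pr[v_i=M\mid v_1,\ldots,v_i],\qquad c_i=n-\sum_{\ell<i}\pi_\ell\ge1.
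\]
In each of the first $n+1$ rounds, reward $i$ tosses a coin with success probability $\pi_i/c_i$.
The first reward of the round whose coin succeeds is selected if it exceeds $T_0$. The remaining
$r+2$ rounds use the thresholds $T_0,T_0,T_1,\ldots,T_r$, each selecting the first value that is
at least its threshold.

\paragraph{Case 1: $y>T_0$.}
Given the values of a round, the first success occurs at reward $i$ with probability
\[
\frac{\pi_i}{c_i}\prod_{\ell<i}\frac{c_{\ell+1}}{c_\ell}=\frac{\pi_i}n.
\]
Hence, once reached, the round selects a value of at least $y$ with probability
$\frac1n\sum_i\E[\pi_i\mathbf 1_{v_i\ge y}]=\Pr[M\ge y]/n$. In the same way, it stops with
probability $\Pr[M>T_0]/n\le1/n^2$. The probabilities of reaching the first $n+1$ rounds therefore
sum to at least $\sum_{t=0}^n(1-t/n^2)\ge n$, which gives $\Pr[\ALG\ge y]\ge\Pr[M\ge y]$.

\paragraph{Case 2: $y\le T_0$.}
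Let $j$ be the least index in $\{1,\ldots,r\}$ with $T_j<y$, or $j=r+1$ if there is none. The event
$\ALG<y$ requires that the rounds with thresholds $T_0,T_0,T_1,\ldots,T_{j-1}$ are all reached and
select nothing. Its probability is thus at most $b\prod_{\ell=0}^{j-1}b^{2^\ell}=b^{2^j}$. If
$j\le r$, this is at most $\Pr[M\le T_j]\le\Pr[M<y]$. If $j=r+1$, it is at most $p_r\le\eps$.
\qed

\end{document}
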